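# Nearly Optimal Level Set Estimation at Every Level of Robustness to Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks where an unknown function exceeds a threshold, given noisy evaluations at adaptively chosen points. When the function is only within $h$ of a kernel model, the guarantee of Mason et al. (2022) amplifies $h$ by the square root of an effective dimension, and their lower bound covers only exactly linear functions. We make the amplification factor a free parameter and determine what each value costs. For every $\kappa\ge0$, our algorithm amplifies the unknown misspecification by at most $\kappa$. Its sample complexity nearly matches an instance-dependent lower bound for all algorithms with the same $\kappa$. Given bounds on $h$ and on the kernel norm, it instead recovers the level set exactly, nearly as fast as any algorithm that is correct for three times these bounds. Both results follow from one non-asymptotic theorem for symmetric convex models, in which the factor three cannot be reduced.

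## 1 Introduction

A level set is the part of a domain on which a function lies above a given value. Consider an inspector who must find the plots of land where a contaminant exceeds the legal limit. Testing every plot needs no assumptions but is expensive. A spatial model lets one soil sample inform many plots, but any error in the model spreads to those plots too, and may grow on the way. How many samples does the inspector need to keep this growth below a chosen factor?

The instance-dependent theory answers this question for one factor only. The algorithm `MELK` of Mason et al. (2022) is nearly optimal for linear functions. Under misspecification, it has a resolution limit of order $h$ times the square root of an effective dimension. More samples do not lower this limit, and below it there is no sample complexity guarantee.

We first fix the robustness that the user requires and prove a lower bound for every algorithm that provides it. The bound identifies the right estimators and an ideal allocation of samples. That allocation depends on the unknown function, so we compete with it through a voting scheme that needs no estimate of it. This improves Theorem 3 of Mason et al. in three ways.

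1. The amplification can be any $\kappa\ge0$, and the resolution limit disappears when bounds on the model are known.
2. The lower bound holds for misspecified and kernel models, and is nearly matched there.
3. At their amplification, the sample complexity loses its factor $\log(1/\Delta_{\min})$.

### 1.1 Problem statement

Let $\mathcal X$ have $n$ points and let $f\in\mathbb R^{\mathcal X}$ be unknown. A query at $x$ returns $f(x)$ plus independent centered noise of variance at most $\sigma^2$. The learner knows $\sigma>0$ and a bound $B\in(0,\infty]$ on $|f|$. It is given a threshold $\alpha$ and a tolerance $\tilde\beta\ge0$. After $T$ queries it returns an estimate $\hat G$ of $G_\alpha=\{x:f(x)>\alpha\}$. Write
$$\operatorname{err}(\hat G)=\max_{x\in\hat G\triangle G_\alpha}|f(x)-\alpha|,\qquad \Delta_x=|f(x)-\alpha|+\tilde\beta,$$
where an empty maximum is $0$.

An *allowance* is an even, convex, lower semicontinuous function $\Psi:\mathbb R^{\mathcal X}\to[0,\infty]$ with $\Psi(0)=0$. Fix $\delta\in(0,1)$. An algorithm is **$\Psi$-reliable** if, for every $f$, the probability that it stops with $\operatorname{err}(\hat G)>\tilde\beta+\Psi(f)$ is at most $\delta$. Two cases matter most.

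**Unknown misspecification.** Given a feature map $\phi:\mathcal X\to\mathcal H$ into a Hilbert space and a regularization $\gamma\ge0$, define the seminorm
$$\omega(g)=\inf_{\theta\in\mathcal H}\Big\{\sqrt\gamma\,\|\theta\|+\max_x|g(x)-\langle\theta,\phi(x)\rangle|\Big\}.$$
If $|f(x)-\langle\theta_*,\phi(x)\rangle|\le h$ for all $x$, then $\omega(f)\le\bar\omega:=\sqrt\gamma\|\theta_*\|+h$. The allowance $\Psi=\kappa\omega$ requires amplification at most $\kappa$. Neither $h$ nor $\|\theta_*\|$ is known.

**Known model.** For a nonempty closed symmetric convex class $\mathcal F$, let $\iota_{\mathcal F}$ equal $0$ on $\mathcal F$ and $\infty$ elsewhere. This allowance requires error at most $\tilde\beta$ on $\mathcal F$. The main example is the class of functions within $h$ of a kernel ball.

For $c>0$ put $\Psi_c(g)=c\Psi(g/c)$. Then $(\kappa\omega)_c=\kappa\omega$ and $(\iota_{\mathcal F})_c=\iota_{c\mathcal F}$. The letter $C$ denotes absolute constants.

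## 2 Related Works

Gaussian process methods for level sets have guarantees in terms of the information gain (Gotovos et al., 2013; Bogunovic et al., 2016). The closest work to ours is Mason et al. (2022), who obtain instance-dependent bounds from the designs of Fiez et al. (2019) and the estimator of Camilleri et al. (2021). For well-specified linear models, Degenne et al. (2020) and Rivera and Tewari (2024) give algorithms that are optimal as $\delta\to0$. Li et al. (2025) study the identification of all near-best arms, including under misspecification.

Réda et al. (2021) treat top-$m$ identification with a known misspecification bound. Their algorithm is asymptotically optimal, but its finite-confidence bound has terms polynomial in $n$ unless the misspecification is very small. They also show that exact identification without such a bound is as hard as the unstructured problem, which corresponds to $\kappa=0$ here. Lattimore et al. (2020) show that amplification of nearly $\sqrt d$ is unavoidable with polynomially many queries for worst-case features. Maran and Szepesvári (2025, 2026) identify the amplification of least squares with a Lebesgue constant and bound it for structured kernels. We optimize over all sampling rules and estimators, instance by instance.

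We borrow three tools. The duality between linear estimators and the modulus of continuity comes from Donoho (1994). See Armstrong and Kolesár (2018) for confidence intervals built on it, and Mutný and Krause (2022) for bias-aware kernel designs. Stable lotteries come from committee selection (Cheng et al., 2019; Jiang et al., 2020), and we compute them using the proportional fairness of Nash welfare (see Fain et al., 2016). Our reweighting is that of weighted majority and boosting (Littlestone and Warmuth, 1994; Freund, 1995).

## 3 Explicit Level Set Estimation under Misspecification

An *allocation* is a vector $a\in[0,\infty)^{\mathcal X}$, and a *design* $\lambda$ is an allocation of total mass one. Write $\|g\|_a^2=\sum_za_zg(z)^2$ and $\|u\|_{1/a}^2=\sum_zu_z^2/a_z$, with $0/0=0$.

Suppose that we average $a_z$ samples at each $z$ and estimate $f(x)$ by combining the averages with weights $u_z$. The standard deviation is at most $\sigma\|u\|_{1/a}$. With the conjugate $\Psi^*(v)=\sup_g\{\langle v,g\rangle-\Psi(g)\}$, the bias satisfies
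$$|\langle u,f\rangle-f(x)|\le\Psi(f)+\Psi^*(u-e_x).\tag{1}$$
The allowance excuses the first term, so the learner must control only the second term and the noise. This suggests the *width* and the *complexity*
$$W_x(a)=\inf_u\big\{2\Psi^*(u-e_x)+\|u\|_{1/a}\big\},\qquad \rho_\Psi(r)=\inf\big\{\|a\|_1:W_x(a)\le r_x\ \ \forall x\big\}.$$
The width is non-increasing in $a$ and does not depend on $f$. Although $\rho_\Psi$ is defined through linear estimators, it limits every algorithm.

**Theorem 1.** *Let the noise be $\mathcal N(0,\sigma^2)$ and let $\delta<1/16$. Suppose that $s>0$ and $r\in\mathbb R^{\mathcal X}$ satisfy $sr_x\ge\Delta_x+\Psi(f)$ for all $x$. If a $\Psi_{1+2s}$-reliable algorithm has $\mathbb P_f(T\le t)\ge1/2$, then*
$$t\ \ge\ \frac{\sigma^2}{2s^2}\,\rho_\Psi(r)\log\frac1{16\delta}.$$

**Remark.** This bounds the median of $T$, so it applies to both expected and high-probability sample complexity. The algorithm may be tailored to $f$. Reliability here ranges over all of $\mathbb R^{\mathcal X}$. A known bound on $|f|$ can be included by setting $\Psi=\infty$ outside a cube.

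### 3.1 Algorithm

The ideal allocation depends on the unknown gaps. However, each point $x$ can rank allocations by $W_x$ without knowing its gap. We therefore treat the points as voters and seek an allocation that almost all of them like at least as much as any given competitor. The next lemma is the stable lottery argument of Cheng et al. (2019) and Jiang et al. (2020), applied to widths.

**Lemma 1.** *For every distribution $q$ on $\mathcal X$ and every $R>0$, there is a random allocation $a$ with positive entries and $\|a\|_1\le200R$ such that*
$$\mathbb E\,q\{x:W_x(a)>W_x(a^*)\}\le\tfrac1{100}\qquad\text{whenever }\|a^*\|_1\le R.$$

Our algorithm draws such allocations repeatedly and shifts weight toward the points that were poorly served. Each round needs only constant confidence.

**Algorithm 1: `SKIM` (Stable Kernelized Identification under Misspecification).**

Let $c_0=80000$. For epochs $j=1,2,\dots$:

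1. Set all weights $w_x=1$, and let
$$R_j=\frac1{c_0}\max\Big\{\frac{2^j}{B^2+\sigma^2},\frac{2^j-n}{\sigma^2}\Big\},\qquad M_j=\Big\lceil200\log\frac{4nj^2}{\delta}\Big\rceil.$$
Skip the epoch if $R_j=0$.
2. Run $M_j$ rounds of the following steps.
   - Draw $a$ from Lemma 1 with $q=w/\|w\|_1$ and $R=R_j$. Let $u^x$ attain $W_x(a)$.
   - From at most $2^j$ fresh samples, form unbiased estimates $\hat f_x$ of $\langle u^x,f\rangle$ with variances at most $\|u^x\|_{1/a}^2/400$ (Lemma 3).
   - Point $x$ *votes* if $|\hat f_x-\alpha|+\tilde\beta\ge W_x(a)/2$. Its vote is $+$ if $\hat f_x>\alpha$ and $-$ otherwise.
   - Set $S_x=0$ if $x$ voted and $S_x=W_x(a)$ otherwise. Let $\mu$ be the least number with $q\{x:S_x\le\mu\}\ge1/2$. Halve $w_x$ whenever $S_x\le\mu$.
3. If an unlabelled point cast at least $M_j/8$ votes of one sign in this epoch, give it that label permanently. If both signs qualify, choose either.
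4. If all points are labelled, return those labelled $+$.

**Computational Considerations.** The proof of Lemma 1 solves a large finite game. Appendix D obtains the same property, up to a factor $1+\xi$ in the widths, from $O(\xi^{-1}\log(2n))$ concave maximizations in $n$ variables. With that construction and a larger absolute $c_0$, Theorem 2 below holds with $r/(1+\xi)$ in place of $r$.

### 3.2 Optimal sample complexity at every level of robustness

Write $\Lambda(N)=N\log\big(2n\log_2(2N)/\delta\big)$.

**Theorem 2.** *Fix any allowance $\Psi$ and any $f$ with $|f|\le B$. Let $r_x=\max\{\Delta_x-\Psi(f),\,2\tilde\beta\}$ and $\rho=\rho_\Psi(r)$. With probability at least $1-\delta$, any set returned by `SKIM` satisfies*
$$\operatorname{err}(\hat G)\le\tilde\beta+\Psi(f),$$
*and, if $\rho<\infty$, it stops after*
$$T\le C\,\Lambda\Big(1+\min\big\{(B^2+\sigma^2)\rho,\ \sigma^2\rho+n\big\}\Big)\tag{2}$$
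*samples. The first term of the minimum is omitted when $B=\infty$.*

For $\Psi=\kappa\omega$, maximizing separately over $\theta$ and the residual shows that $\Psi^*(u-e_x)$ is zero on
$$U_x(\kappa)=\Big\{u:\ \|u-e_x\|_1\le\kappa,\ \ \Big\|\sum_zu_z\phi(z)-\phi(x)\Big\|\le\kappa\sqrt\gamma\Big\}$$
and infinite elsewhere. Hence, for positive gaps, $\rho_\Psi(t\Delta)=\rho_\kappa/t^2$, where
$$\rho_\kappa=\inf_\lambda\ \max_x\ \inf_{u\in U_x(\kappa)}\frac{\|u\|_{1/\lambda}^2}{\Delta_x^2}.$$
This quantity is non-increasing in $\kappa$ and starts at the unstructured complexity $\rho_0=\sum_x\Delta_x^{-2}$.

**Corollary 1 (unknown misspecification).** *For every $\kappa\ge0$, `SKIM` with $\Psi=\kappa\omega$ has error at most $\tilde\beta+\kappa(\sqrt\gamma\|\theta_*\|+h)$ with probability at least $1-\delta$. If $\min_x\Delta_x>2\kappa\omega(f)$, then:*

- *it satisfies (2) with $\rho=\rho_\kappa$;*
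- *for Gaussian noise and $\delta<1/16$, every $\kappa\omega$-reliable algorithm has median sample size at least $\frac29\sigma^2\rho_\kappa\log\frac1{16\delta}$ on $f$.*

*Proof.* In Theorem 2 we have $r\ge\Delta/2$, so $\rho\le4\rho_\kappa$. In Theorem 1 take $r=\Delta$ and $s=3/2$. ∎

**Corollary 2 (known model).** *Let $f\in\mathcal F$ have positive gaps, and let $\rho=\rho_{\iota_{\mathcal F}}(\Delta)\le\sum_x\Delta_x^{-2}$. With probability at least $1-\delta$, `SKIM` with $\Psi=\iota_{\mathcal F}$ satisfies (2) and has error at most $\tilde\beta$. In particular, it returns $G_\alpha$ when $\tilde\beta=0$. For Gaussian noise and $\delta<1/16$, every $\iota_{3\mathcal F}$-reliable algorithm has median sample size at least $\frac12\sigma^2\rho\log\frac1{16\delta}$ on $f$.*

*Proof.* Here $\Psi(f)=0$, so $r\ge\Delta$ in Theorem 2. In Theorem 1 take $r=\Delta$ and $s=1$. The bound on $\rho$ follows from $u=e_x$. ∎

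If $\sigma^2\rho\ge n$, or if $B=O(\sigma)$ and $\sigma^2\rho\ge1$, the upper and lower bounds differ only by a constant and by the argument of the logarithm. Corollary 1 compares algorithms with the same guarantee. Corollary 2 compares with algorithms for a larger class, and this cannot be avoided.

**Proposition 1.** *Let the noise be $\mathcal N(0,1)$, with $\alpha=\tilde\beta=0$ and $\delta\le1/16$. For every $c\in[1,3)$ and integer $k\ge1$, there are a closed symmetric convex class $\mathcal F$ on $2k+1$ points and functions $f_1,\dots,f_k\in\mathcal F$, bounded by $7$, such that:*

1. *for each $i$, some $\iota_{c\mathcal F}$-reliable algorithm stops on $f_i$ within $C(3-c)^{-2}\log(1/\delta)$ samples with probability at least $1-\delta$;*
2. *every $\iota_{\mathcal F}$-reliable algorithm has $\mathbb P_{f_i}(T\le k/100)<1/2$ for some $i$.*

Thus any factor below three forces an overhead linear in $n$.

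**Contrast with Existing Approaches.** Let $A=\sum_z\lambda_z\phi(z)\phi(z)^\top+\gamma I$ and $s_x(\lambda)=\|\phi(x)\|_{A^{-1}}$. For singular $A$ we use the pseudoinverse, with $s_x=\infty$ if $\phi(x)$ is outside its range. Put $\bar\Delta_x=|\langle\theta_*,\phi(x)\rangle-\alpha|$, $m_x=\max\{\bar\Delta_x,\tilde\beta\}$ and $m=\min_xm_x$, and define
$$D(\beta)=\min_\lambda\max_{x:\bar\Delta_x\le\beta}s_x(\lambda)^2,\qquad D=D(\infty),\qquad\rho_{\rm MELK}=\min_\lambda\max_x\frac{s_x(\lambda)^2}{m_x^2}.$$
The value $D$ acts as the effective dimension.

Theorem 3 of Mason et al. bounds the error by $\tilde\beta+\bar\beta$. Here $\bar\beta\le4(2+\sqrt D)\bar\omega$ is the scale above which $4\bar\omega(2+\sqrt{D(\beta)})\le\beta$ holds. When $m\ge\bar\beta$, its sample bound is of order
$$(B^2+\sigma^2)\,\rho_{\rm MELK}\,\log(1/m)\log(n/\delta).$$
We follow their proof on two points: it uses the inequality at every scale above $\bar\beta$, and it incurs the factor $\log(1/m)$ that their appendix restatement omits.

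Their result corresponds to a single value of $\kappa$.

**Proposition 2.** *Let $\Psi=(1+\sqrt{2D})\,\omega$. If $m>0$ and $m\ge4(2+\sqrt D)\bar\omega$, then $\rho\le8\rho_{\rm MELK}$ in Theorem 2.*

So `SKIM` attains this amplification without the factor $\log(1/m)$, and without $B^2$ once $\sigma^2\rho_{\rm MELK}\ge n$. The localized limit $\bar\beta$ can be smaller than $4(2+\sqrt D)\bar\omega$. We recover it by changing the allowance between epochs.

**Proposition 3.** *Let $B<\infty$ and $K\ge1$, and put $\omega_j^2=c_0K(B^2+\sigma^2)2^{-j}$. In epoch $j$, run `SKIM` with the allowance that equals $\omega(g)$ when $\omega(g)\le\omega_j$ and is infinite otherwise. Suppose that $\beta>0$ and an integer $L\ge K$ satisfy $\max_x\bar\Delta_x\le2^L\beta$ and*
$$17\sqrt{L/K}\;\bar\omega\big(1+\sqrt{D(\beta')}\big)\le\beta'\qquad\text{for all }\beta'\ge\beta.$$
*With probability at least $1-\delta$, any returned set has error at most $\tilde\beta+2\beta$. If also $m\ge\beta$, then on the same event the error is at most $\tilde\beta+\bar\omega$ and $T\le C\Lambda\big(1+K(B^2+\sigma^2)\rho_{\rm MELK}\big)$.*

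Taking $K=L$, the number of gap scales, gives the error and sample bounds of `MELK` up to constants.

## 4 Examples

**Robustness can be cheap.** Let $\mathcal X=\{1/n,\dots,1\}$ with the kernel $\min(x,z)$, so that $\|\theta\|^2=\int_0^1\theta'(t)^2dt$. Let $\|\theta_*\|=1$ and $h=1/k$, where $2k$ divides $n$.

Consider the $k$ tent functions of height one on the intervals $[(i-1)/k,i/k]$. Each has squared norm $4k$, and for any design one of them has $\|\cdot\|_\lambda^2\le1/k$. Cauchy–Schwarz at its peak gives $D\ge h/(h^2+4\gamma)$. Therefore
$$4\bar\omega\sqrt D\ge2\sqrt h\qquad\text{for every }\gamma.$$
Suppose all $\bar\Delta_x\le h$, as for a fine sawtooth with $\alpha$ near zero. Then $D(\beta)=D$ for $\beta\ge h$, so the resolution limit of `MELK` is at least $2\sqrt h$, however it is tuned.

Now take $\tilde\beta\in(0,1]$, $\kappa=2$ and $\gamma=\tilde\beta^2/4$. Since $\|\phi(z)-\phi(x)\|^2=|z-x|$, we have $e_z\in U_x(2)$ whenever $|z-x|\le\tilde\beta^2$. The uniform design on a net gives $\rho\le\lceil\tilde\beta^{-2}\rceil/(4\tilde\beta^2)$ in Theorem 2, independently of $n$. The error is at most $2\tilde\beta+2h$. The limit thus falls from order $\sqrt h$ to order $h$, without knowledge of $h$.

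**Robustness can be expensive.** Let $\mathcal X=\{\pm1\}^d$, $\phi(x)=x$, $\gamma=\tilde\beta=0$, $f=0$ and $\alpha>0$. For $\kappa\ge2$,
$$\tfrac18e^{d/(8(\kappa+1)^2)}\ \le\ \alpha^2\rho_\kappa\ \le\ (\kappa-1)^2e^{d/(\kappa-1)^2}.$$

For the upper bound, put $t=\kappa-1$ and use the Riesz product $u_z=t2^{-d}\prod_i(1+x_iz_i/t)$. It satisfies $\sum_zu_zz=x$ and $\|u\|_1=t$. Under the uniform design, $\|u\|_{1/\lambda}^2=t^2(1+t^{-2})^d$.

For the lower bound, let $Z_x=\{z:|\langle x,z\rangle|>d/(2\kappa+2)\}$. Every $u\in U_x(\kappa)$ has $\sum_zu_z\langle x,z\rangle=d$ and $\|u\|_1\le\kappa+1$. Hence $\sum_{z\in Z_x}|u_z|\ge1/2$, and so $\|u\|_{1/\lambda}^2\ge1/(4\lambda(Z_x))$. By Hoeffding's inequality and averaging, some $x$ has $\lambda(Z_x)\le2e^{-d/(8(\kappa+1)^2)}$.

This is the barrier of Lattimore et al. (2020). The quantity $\rho_\kappa$ tells us which instances are subject to it.

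## 5 Conclusion

For explicit level set estimation, one convex design problem describes the cost of a prescribed robustness to misspecification. `SKIM` nearly attains this cost at finite confidence, assuming only bounded noise variance.

## A Limitations

We do not treat implicit thresholds, and our constants are large. In Corollary 1, near-optimality is claimed only when the gaps exceed twice the allowance, although the error guarantee needs no such condition. When $\sigma\ll B$ and $\sigma^2\rho\ll n$, the upper and lower bounds may be far apart.

## B Estimators for Function Values

**Lemma 2.** *If $\|g\|_a\le1$, then $g(x)-2\Psi(g/2)\le W_x(a)$. If all entries of $a$ are positive, the infimum defining $W_x(a)$ is attained and*
$$W_x(a)=\max_{\|g\|_a\le1}\{g(x)-2\Psi(g/2)\}.$$

*Proof.* Applying (1) to $g/2$ gives $g(x)-2\Psi(g/2)\le2\Psi^*(u-e_x)+\langle u,g\rangle$. Cauchy–Schwarz then proves the first claim.

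For positive $a$, the objective defining $W_x(a)$ is lower semicontinuous and finite at $e_x$. It is coercive because $\Psi^*\ge0$. So its minimum is attained.

Fenchel duality (Rockafellar, 1970, Theorem 31.1) states that $\inf(F+H)=\max_g\{-F^*(-g)-H^*(g)\}$ for proper convex $F$ and finite convex $H$. Take $F(u)=2\Psi^*(u-e_x)$ and $H(u)=\|u\|_{1/a}$. Since $\Psi^{**}=\Psi$ is even, $-F^*(-g)=g(x)-2\Psi(g/2)$. Finally, $H^*$ is zero on $\{\|g\|_a\le1\}$ and infinite elsewhere. ∎

**Lemma 3.** *Let $a$ be positive with $\|a\|_1\le200R_j$. One batch of at most $2^j$ samples gives, for every $u$, an unbiased estimate of $\langle u,f\rangle$ with variance at most $\|u\|_{1/a}^2/400$.*

*Proof.* Suppose first that $c_0R_j=2^j/(B^2+\sigma^2)$. Draw $2^j$ independent points $z$ from $\lambda=a/\|a\|_1$, observe $y$ at each, and average $u_zy/\lambda_z$. This is unbiased, with variance at most
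$$2^{-j}(B^2+\sigma^2)\|a\|_1\|u\|_{1/a}^2\le\|u\|_{1/a}^2/400.$$
Otherwise $c_0R_j=(2^j-n)/\sigma^2$. Take $\lceil400\sigma^2a_z\rceil$ samples at each $z$, with mean $\bar y_z$, and use $\sum_zu_z\bar y_z$. This has the required variance and costs at most $c_0\sigma^2R_j+n=2^j$ samples. ∎

The next calculation also underlies the estimator of Camilleri et al. (2021).

**Lemma 4.** *If $s_x(\lambda)<\infty$, the ridge weights $u_z=\lambda_z\langle\phi(z),A^{-1}\phi(x)\rangle$ satisfy $\|u\|_{1/\lambda}\le s_x(\lambda)$ and $u\in U_x(1+s_x(\lambda))$.*

*Proof.* Expanding $A$ gives
$$\|u\|_{1/\lambda}^2+\gamma\|A^{-1}\phi(x)\|^2=s_x(\lambda)^2,\qquad\sum_zu_z\phi(z)-\phi(x)=-\gamma A^{-1}\phi(x).$$
Together with $\|u\|_1\le\|u\|_{1/\lambda}$, these identities give both claims. ∎

## C Proofs for Explicit Level Set Estimation

### C.1 Lower Bounds

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1). Run an algorithm until it stops or has taken $\lfloor t\rfloor$ samples, and let $\nu_z$ be its expected number of queries at $z$ under $f$. Then $\|\nu\|_1\le t$. For Gaussian noise, any $f'$, and any event $E$ determined by this run,
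$$\frac{\|f-f'\|_\nu^2}{2\sigma^2}\ge\operatorname{kl}\big(\mathbb P_f(E),\mathbb P_{f'}(E)\big).\tag{3}$$
The binary divergence satisfies $\operatorname{kl}(p,p')\ge p\log(1/p')-\log2$ and $\operatorname{kl}(p,p')\ge2(p-p')^2$.

**Proof of Theorem 1.** Put $\ell=\frac{\sigma^2}{2s^2}\log\frac1{16\delta}$ and $a=\nu/\ell+\varepsilon\mathbf 1$ with $\varepsilon>0$. We show that $W_x(a)\le r_x$ for all $x$. This gives $\rho_\Psi(r)\le t/\ell+\varepsilon n$, and the theorem follows as $\varepsilon\to0$.

Suppose that $W_x(a)>r_x$. By Lemma 2, some $g$ has $\|g\|_a\le1$ and $g(x)>r_x+2\Psi(g/2)$. As $g\ne0$, we have $\|g\|_\nu^2<\ell$. Convexity and evenness give
$$\Psi_{1+2s}(f\pm sg)\le\Psi(f)+2s\Psi(g/2)<sg(x)-\Delta_x.$$
So returning a set that contains $x$ exceeds the permitted error under $f-sg$. Returning a set that omits $x$ exceeds it under $f+sg$.

One of the events $\{T\le t,\ x\in\hat G\}$ and $\{T\le t,\ x\notin\hat G\}$ has probability at least $1/4$ under $f$. Under the corresponding alternative it has probability at most $\delta$. By (3),
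$$\tfrac14\log\tfrac1{16\delta}\le\frac{s^2\|g\|_\nu^2}{2\sigma^2}<\frac{s^2\ell}{2\sigma^2}=\tfrac14\log\tfrac1{16\delta},$$
a contradiction. ∎

**Proof of Proposition 1.** Let $\mathcal X=\{o,y_1,\dots,y_k,z_1,\dots,z_k\}$ and
$$\mathcal F=\{g:|g(y_i)-g(z_l)+g(o)|\le1\text{ for all }i,l\}.$$
Put $\varepsilon=(3-c)/4$. Let $f_0$ equal $4$ at $o$, $2-\varepsilon$ at each $y_i$, and $5-\varepsilon$ at each $z_i$. Obtain $f_i$ from $f_0$ by adding $2$ at $z_i$, and obtain $g_i$ by subtracting $2$ at $y_i$. All these functions lie in $\mathcal F$. Each $f_i$ is positive everywhere, while $g_i(y_i)<0$.

For the first claim, estimate the values at $o$ and $z_i$ to within $\varepsilon/2$, with total failure probability $\delta/2$. Return $\mathcal X$ if the estimates are within $\varepsilon/2$ of $4$ and $7-\varepsilon$ respectively. Otherwise run `SKIM` with $\Psi=0$, $B=\infty$ and confidence $\delta/2$.

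On $f_i$ the test passes whenever the estimates are accurate. Conversely, suppose it passes with accurate estimates on some $g\in c\mathcal F$. Then $g(o)>0$ and, for all $l$,
$$g(y_l)\ge g(z_i)-g(o)-c\ge3-3\varepsilon-c>0,\qquad g(z_l)\ge g(z_i)-2c\ge7-2\varepsilon-2c>0.$$
So the answer is correct.

For the second claim, put $t=k/100$ and $E=\{T\le t,\ \hat G=\mathcal X\}$. Under $f_0$, some $z_i$ and some $y_l$ each receive at most $1/100$ expected queries in the truncated run. By (3), both $\mathbb P_{f_i}(E)$ and $\mathbb P_{g_l}(E)$ are within $1/10$ of $\mathbb P_{f_0}(E)$. Reliability gives $\mathbb P_{g_l}(E)\le\delta$, and hence
$$\mathbb P_{f_i}(T\le t)\le\delta+\mathbb P_{f_i}(E)\le2\delta+\tfrac15<\tfrac12.\qquad∎$$

### C.2 Upper Bound

**Proof of Lemma 1.** Let $\mathcal A$ be the finite set of allocations whose entries are positive multiples of $R/n$ and whose mass is at most $2R$. Every allocation of mass at most $R$ lies below a member of $\mathcal A$. By monotonicity of the widths, it suffices to treat $a^*\in\mathcal A$.

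Consider the zero-sum game in which we choose $a_1,\dots,a_{99}\in\mathcal A$, the opponent chooses $a^*\in\mathcal A$, and we pay
$$q\{x:W_x(a_1+\dots+a_{99})>W_x(a^*)\}.$$
Against any mixed strategy of the opponent, draw the $a_i$ independently from that same strategy. A point $x$ contributes only if $W_x(a^*)<W_x(a_i)$ for all $i$. By exchangeability this has probability at most $1/100$. The minimax theorem therefore gives one mixed strategy that pays at most $1/100$ against every $a^*$. Take $a=\sum_ia_i$ under this strategy. ∎

**Lemma 5.** *Fix $\beta\ge0$ and an epoch $j$ that is run with allowance $\Psi$. Define $r$ as in Theorem 2. Conditionally on the earlier epochs, both statements below hold with probability at least $1-\delta/(2j^2)$.*

*(a) Every point mislabelled in this epoch has $|f(x)-\alpha|\le\tilde\beta+\Psi(f)$.*

*(b) Suppose some $a^*$ has $\|a^*\|_1\le R_j$ and $W_x(a^*)\le\max\{r_x,\beta\}$ for all $x$. Then every $x$ with $r_x\ge\beta$ is labelled by the end of the epoch.*

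*Proof.* Write $M=M_j$. Call $x$ *accurate* in a round if $|\hat f_x-\langle u^x,f\rangle|\le\frac12\|u^x\|_{1/a}$. By Chebyshev's inequality, this fails with conditional probability at most $1/100$. For accurate $x$, (1) gives
$$|\hat f_x-f(x)|\le W_x(a)/2+\Psi(f).\tag{4}$$

*Accurate votes are safe.* A vote $+$ means that $\hat f_x\ge\alpha-\tilde\beta+W_x(a)/2$. If $x$ is accurate, (4) then gives $f(x)\ge\alpha-\tilde\beta-\Psi(f)$. Likewise, an accurate vote $-$ gives $f(x)\le\alpha+\tilde\beta+\Psi(f)$.

*An accurate point with $W_x(a)\le r_x$ votes.* This is immediate if $W_x(a)\le2\tilde\beta$. Otherwise $W_x(a)\le\Delta_x-\Psi(f)$, and (4) gives
$$|\hat f_x-\alpha|+\tilde\beta\ge\Delta_x-\Psi(f)-W_x(a)/2\ge W_x(a)/2.$$

*Few rounds are bad.* Suppose $a^*$ exists as in (b), and call a round *bad* if $\mu>\beta$. If $x$ is accurate and $W_x(a)\le W_x(a^*)$, then either $x$ votes or $W_x(a)\le\beta$. In both cases $S_x\le\beta$. By Lemma 1, the expectation of $q\{x:S_x>\beta\}$ given the earlier rounds is therefore at most $2/100$. In a bad round this mass exceeds $1/2$. By Markov's inequality, a round is bad with conditional probability at most $0.04$.

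Apply the Azuma–Hoeffding inequality with deviation $0.05M$ to these at most $n+1$ sequences of indicators. Except with probability $(n+1)e^{-M/200}\le\delta/(2j^2)$, each point is inaccurate in at most $0.06M$ rounds and, if $a^*$ exists, at most $0.09M$ rounds are bad. Work on this event.

A label requires at least $M/8>0.06M$ votes of its sign, so one of them is accurate. This proves (a).

For (b), each round halves at least half of the total weight, so the final total is at most $n(3/4)^M$. If $w_x$ is halved $H_x$ times, then $2^{-H_x}\le n(3/4)^M$. Since $M\ge200\log n$,
$$H_x\ge M\log_2(4/3)-\log_2n\ge0.4M.$$
At least $M/4$ of these $H_x$ rounds are not bad and have $x$ accurate. In each of them $S_x\le\mu\le\beta$. Let $r_x\ge\beta$. If $x$ did not vote in such a round, then $W_x(a)=S_x\le r_x$, which would force a vote. So $x$ votes at least $M/4$ times, and one sign receives at least $M/8$ votes. ∎

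**Proof of Theorem 2.** Apply Lemma 5 with $\beta=0$ in every epoch. The failure probabilities sum to less than $\delta$, and part (a) gives the error bound.

Let $N$ be the argument of $\Lambda$ in (2), and let $J$ be the least integer with $2^J\ge c_0N$. Then $R_J>\rho$, so an allocation as in part (b) exists in epoch $J$. All points are labelled by the end of that epoch. Consequently,
$$T\le\sum_{j\le J}2^jM_j\le4c_0NM_J\le C\Lambda(N).\qquad∎$$

### C.3 Comparison to the Bound of Mason et al.

**Proof of Proposition 2.** Put $\kappa=1+\sqrt{2D}$. Let $\lambda$ be the average of the designs attaining $D$ and $\rho_{\rm MELK}$. Then $s_x(\lambda)^2\le2\min\{D,\rho_{\rm MELK}m_x^2\}$. By Lemma 4 the ridge weights lie in $U_x(\kappa)$, so $W_x(\lambda)^2\le2\rho_{\rm MELK}m_x^2$. Also,
$$r_x\ge\bar\Delta_x+\tilde\beta-(1+\kappa)\bar\omega\ge m_x/2.$$
The allocation $8\rho_{\rm MELK}\lambda$ is therefore feasible in the definition of $\rho_\Psi(r)$. ∎

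**Proof of Proposition 3.** Let $\Psi^{(j)}$ be the allowance of epoch $j$. Note that $K/\omega_j^2\le R_j$. By Lemma 4, the ridge weights satisfy $\langle u-e_x,g\rangle\le(1+s_x(\lambda))\omega(g)$. Hence $(\Psi^{(j)})^*(u-e_x)\le\omega_js_x(\lambda)$, and in epoch $j$
$$W_x(a)\le(2\omega_j+t^{-1/2})\,s_x(\lambda)\qquad\text{whenever }a\ge t\lambda.\tag{5}$$
Work on the event that Lemma 5 holds in every epoch, with $\beta/2$ in place of $\beta$.

Since $\omega_1\ge B\ge\omega(f)$, if $\omega(f)>0$ there is a last epoch $J$ with $\omega_J\ge\omega(f)$. It satisfies $\omega_J\le\sqrt2\,\bar\omega$. For $l=1,\dots,L$ let $\lambda_l$ attain $D(2^l\beta)$, and put
$$a^*=\frac{K}{L\omega_J^2}\sum_{l=1}^L\lambda_l.$$
Given $x$, take the least $l\ge1$ with $\bar\Delta_x\le2^l\beta$. By (5) and the hypothesis,
$$W_x(a^*)\le3\sqrt{L/K}\,\omega_J\sqrt{D(2^l\beta)}\le\frac{3\sqrt2}{17}\,2^l\beta\le\frac12\max\{\bar\Delta_x,\beta\}.$$
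If $\omega(f)=0$, take instead any $J$ large enough for these inequalities to hold.

For $j\le J$ we have $\Psi^{(j)}(f)\le\bar\omega\le\beta/17$. So $r_x\ge m_x-2\beta/17\ge m_x/2$ whenever $m_x\ge\beta$. It follows that $W_x(a^*)\le\max\{r_x,\beta/2\}$ for all $x$. By Lemma 5, every point with $m_x\ge\beta$ is labelled by epoch $J$, and labels given by then have error at most $\tilde\beta+\bar\omega$. Any point labelled later has $|f(x)-\alpha|\le\beta+h\le2\beta$. This proves both error bounds.

If $m\ge\beta$, the algorithm stops by epoch $J$. Let $\lambda$ attain $\rho_{\rm MELK}$. In any epoch $j\le J$ with $\omega_j^{-2}\ge36\rho_{\rm MELK}$, (5) gives
$$W_x(K\omega_j^{-2}\lambda)\le3\omega_js_x(\lambda)\le m_x/2\le r_x,$$
so it also stops by the first such epoch. Summing the epoch costs as in Theorem 2 finishes the proof. ∎

## D Reducing the Stable Lottery to Concave Optimization

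**Lemma 6.** *Let $\xi\in(0,1]$, $R>0$, and let $q$ be a positive distribution on $\mathcal X$. From $O(\xi^{-1}\log(2n))$ concave maximizations one can construct a positive random allocation $a$ with $\|a\|_1\le90001R$ such that*
$$\mathbb E\,q\{x:W_x(a)>(1+\xi)W_x(a^*)\}\le\tfrac1{100}\qquad\text{whenever }\|a^*\|_1\le R.$$

*Proof.* Put $a^0=(R/n)\mathbf 1$. All our allocations dominate $a^0$, so we may ignore points with $W_x(a^0)=0$. Let $b=(1+\xi)^{1/301}$ and $K_0=\frac12\log_bn$, and define levels $\ell_x(k)=W_x(a^0)b^{-k}$ for integers $k$. Each point keeps a counter $k_x$, initially $0$, and has utility
$$p_x(a)=\inf\{\|g\|_a^2:\ g(x)-2\Psi(g/2)>\ell_x(k_x)\}.$$
Unless it is identically infinite, $p_x$ is concave, upper semicontinuous, non-decreasing, positively homogeneous, and positive at $a^0$.

By Lemma 2, $W_x(a)\le\ell_x(k_x)$ implies $p_x(a)\ge1$. For positive $a$, the inequality $W_x(a)>\ell_x(k_x)$ implies $p_x(a)<1$, as one sees by slightly shrinking the maximizer in Lemma 2.

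Run $S=\lceil300(1+K_0)\rceil$ steps of the following procedure.

1. Let $a'$ maximize $\sum_xq_x\log p_x$ over allocations of mass at most $90000R$, omitting infinite utilities. Set $a=a^0+a'$.
2. If $W_x(a)\le\ell_x(k_x)$, call the step a *success* for $x$ and increase $k_x$ by $1$. Otherwise call it a *failure* and decrease $k_x$ by $300$.

Output one of the $S$ allocations uniformly at random.

Fix $a^*$ and ignore points with $W_x(a^*)=\infty$. Let $k_x^*$ be the largest integer with $\ell_x(k_x^*)\ge W_x(a^*)$. Since $a^*\le na^0$, we have $W_x(a^*)\ge W_x(a^0)/\sqrt n$, and so $k_x^*\le K_0$.

Call a failure *unfair* if it occurs with $k_x\le k_x^*$. It then has $p_x(a^*)\ge1>p_x(a')$. Compare $a'$ with $(1-t)a'+90000\,t\,a^*$ and let $t\downarrow0$. Optimality, concavity and homogeneity give
$$\sum_xq_x\frac{p_x(a^*)}{p_x(a')}\le\frac1{90000},$$
where the sum runs over finite utilities. So unfair failures have $q$-mass at most $1/90000$ in each step.

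Failures occur only when $k_x\ge1$, so the counter stays above $-300$. Each point therefore has at most $1+S/300$ failures.

Call a success *early* if it occurs with $k_x<k_x^*-300$. The quantity $\min\{k_x,k_x^*-300\}$ rises by one at each early success. It falls only at unfair failures, by at most $300$ each time, and its net increase is at most $K_0$. So the number of early successes is at most $K_0$ plus $300$ times the number of unfair failures.

Every other success has $W_x(a)\le b^{301}\ell_x(k_x^*+1)<(1+\xi)W_x(a^*)$. Averaging over the steps and over $q$, the exceptional mass is at most
$$\frac1{300}+\frac{1+K_0}{S}+\frac{300}{90000}\le\frac1{100}.\qquad∎$$

To use this construction in `SKIM`, set $c_0=400\cdot90001$. Lemma 3 then holds for allocations of mass $90001R_j$, and Lemma 5(b) holds with $(1+\xi)W_x(a^*)$ in place of $W_x(a^*)$. Corollary 1 changes only in its constant. Corollary 2 holds with $\rho=\rho_{\iota_{\mathcal F}}(\Delta/(1+\xi))$, the class $(3+2\xi)\mathcal F$, and a lower bound smaller by the factor $(1+\xi)^2$.
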